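# Information Distortion: A Quantitative Vertex Theorem and the Complexity of Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information distortion method describes a neural code by sorting $s$ responses into $N$ classes that retain as much information about the stimulus as possible. Gedeon, Parker and Dimitrov proved that the optimum $I_N$ is attained at a vertex of the region of stochastic quantizers. We prove a quantitative form of their theorem. For every finite joint distribution, a quantizer $q$ retains at most $I_N-\frac14R(q)(I_N-I_{N-1})$, where $R(q)$ is the probability that two independent trials give the same response but different classes. The bound is sharp up to the constant.

The proof yields a vertex search that reaches an exact local maximum in $O(s\,p_0^{-2}\log(1/p_0))$ moves, where $p_0$ is the smallest response probability. This bound does not depend on $N$, on the number of stimuli, or on their conditional distributions. If $p_0$ may be exponentially small, we show that finding a local maximum is PLS-hard, even for $N=2$. In the same way, a fixed point of Lloyd's $k$-means method can be found in polynomial time for unweighted points, while the problem is PLS-hard for weighted points.

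## 1 Introduction

A neural code can be summarized by a small codebook, in which responses that say similar things about the stimulus are placed in one class. Gedeon, Parker and Dimitrov [5] studied the choice of this codebook as an optimization problem. The unknown is a stochastic assignment of responses to classes, so the admissible region is a product of simplices. The objective is the mutual information between stimulus and class.

Their main result [5, Theorem 4] is that the maximum is attained at a vertex, that is, at a deterministic assignment. They used it to design a vertex search, and argued that the search finds a local maximum when each response is negligible in comparison with each class [5, Theorem 19]. These results do not say how much is lost away from the vertices, or how long it takes to find a local maximum.

The optimality of deterministic quantizers and the geometry of their classes are also treated in [2, 10]. A global optimum can be computed efficiently for two stimuli [10]. In general it is NP-hard to compute [15], and the least distortion is APX-hard to approximate [3]. Practical methods therefore aim at local optima. Lloyd-type iterations terminate after finitely many steps [1, 4], and can be modified to guarantee local optimality [11].

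Most of what is known about the speed of these methods concerns $k$-means, which is a limiting case of our problem. Both Lloyd's method and the method of moving one point at a time can take exponentially many steps [22, 13]. Smoothed bounds, for randomly perturbed data, are given in [13, 14]. The result closest to our algorithm is due to Har-Peled and Sadri [7]. They find a fixed point of Lloyd's method in time polynomial in the number of points and in their spread, the ratio of the largest distance to the smallest. The spread can be exponential in the length of the input.

Roughgarden and Wang [17] proved that predicting the outcome of Lloyd's method is PSPACE-complete, and raised the question of how hard it is to find an arbitrary fixed point. Finding a partition that no transfer of a whole point improves is PLS-hard [12], but this is a stronger requirement than local optimality in the admissible region.

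We show that randomizing a response always has a definite price. Splitting a response evenly between two classes loses at least a fixed fraction of the information that distinguishes those classes, and the fraction depends only on the probability of the response. This gives a quantitative vertex theorem. It also shows that a search which ignores small improvements still stops at an *exact* local maximum. To our knowledge, the resulting bound is the first polynomial one, for this problem or for $k$-means, that restricts only the weights. We then show that a restriction on the weights is necessary, unless every problem in PLS can be solved in polynomial time.

Section 2 fixes the notation. Section 3 states the main results and the algorithm. Section 4 gives an extremal example and applications to annealing, to the Gaussian cost function of [5], and to $k$-means. The main proofs are collected in section 5.

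## 2 Information distortion

### 2.1 Basic concepts

The stimulus $X$ and the response $Y$ take finitely many values. We write

$$s=|Y|,\qquad p_0=\min_y p(y)>0,\qquad P_y=p(\cdot|y),$$

and assume $2\le N<s$. Logarithms are natural.

A *quantizer* $q(\nu|y)$ is a stochastic map from responses to classes $\nu=1,\dots,N$, and $Y_N$ denotes its output. The quantizers form a product of simplices $\Delta$. We regard a vertex $e$ of $\Delta$ as a map $y\mapsto e(y)$.

Let $p^q(\nu)$ be the probability of class $\nu$, and let $Q^q_\nu$ be the distribution of $X$ given that class. The retained information and the information distortion are

$$D_{eff}(q)=I(X;Y_N),\qquad D_I(q)=I(X;Y)-D_{eff}(q)=\sum_{y,\nu}p(y)q(\nu|y)KL(P_y\|Q^q_\nu).\tag{1}$$

We put $I_N=\max_\Delta D_{eff}$ and $D_N=\min_\Delta D_I$. In particular $I_1=0$. *Local maximum* always refers to the ordinary topology of $\Delta$.

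We use the following standard identity, which holds for every Bregman divergence [1]. For arbitrary distributions $Q_1,\dots,Q_N$,

$$\sum_{y,\nu}p(y)q(\nu|y)KL(P_y\|Q_\nu)=D_I(q)+\sum_\nu p^q(\nu)KL(Q_\nu^q\|Q_\nu).\tag{2}$$

Terms of weight zero are omitted. Thus $D_I$ is a minimum of linear functions of $q$. It is therefore concave, and it attains its minimum at a vertex.

### 2.2 Weighted points as a neural code

Suppose that each response is a point $z\in\mathbf R^d$. For small $\eta>0$, take $2d$ stimuli $(i,\pm)$ and set $P_z(i,\pm)=(1\pm\eta z_i)/2d$. A class with weighted centroid $c$ then has stimulus distribution $P_c$. By Taylor's formula,

$$\frac{2d}{\eta^2}KL(P_z\|P_c)=|z-c|^2+O(\eta\rho^3)\qquad\text{if } |z|,|c|\le\rho\le\frac1{2\eta}.\tag{3}$$

As $\eta\to0$, the rescaled functions $D_I$ and $D_{eff}$ tend to the $k$-means cost and to the between-class variance, respectively.

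## 3 Optimization schemes

### 3.1 The price of randomization

We measure the randomness of a quantizer by

$$R(q):=\sum_y p(y)^2\Big(1-\sum_\nu q(\nu|y)^2\Big).$$

This function vanishes exactly at the vertices.

**Theorem 1** *For every $q\in\Delta$,*

$$D_{eff}(q)\le I_N-\tfrac14R(q)\,(I_N-I_{N-1})\tag{4}$$

*and*

$$D_I(q)\ge\Big(1+\frac{R(q)}{4s}\Big)D_N.\tag{5}$$

**Proof.** Section 5.1.

Thus, whenever the $N$-th class adds information, every nearly optimal quantizer is nearly deterministic. Section 4.1 shows that both inequalities are sharp up to absolute constants.

### 3.2 Vertex search algorithm

We allow two kinds of moves between vertices.

- A *transfer* gives one response to another class. This is the move used in [5].
- A *regrouping* merges two classes and then places one response in the vacated class.

Moves that merge and split are familiar heuristics [21], and ignoring small improvements is the usual way to compute approximate local optima [16]. Here the two devices together give an exact local optimum.

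Fix $\theta\in[\frac12,1)$ and put

$$\epsilon:=\frac{(1-\theta)p_0^2}{8s}.$$

**Vertex search algorithm** (6)

1. Start from any $q_0\in\Delta$. Assign the responses to their best classes, one at a time, to obtain a vertex.
2. Choose responses $y_1,\dots,y_N$ successively, each as far as possible from the set of its predecessors in the Hellinger distance $\|\sqrt{P_y}-\sqrt{P_z}\|_2$. Assign every response to the nearest of them. This is the rule of Gonzalez [6].
3. Let $e$ be the better of these two vertices.
4. While $D_I(e)>0$ and some move leads to a vertex $e'$ with $D_I(e')\le(1-\epsilon)D_I(e)$, replace $e$ by $e'$.

Define $\operatorname{dist}(q,e):=\sum_y(1-q(e(y)|y))$, so that adjacent vertices are at distance one.

**Theorem 2** *Algorithm (6) stops after at most $\epsilon^{-1}\log(32/p_0^2)$ moves. Its output $e$ satisfies $D_{eff}(e)\ge D_{eff}(q_0)$ and*

$$D_I(q)\ge\big(1+2\epsilon\operatorname{dist}(q,e)\big)D_I(e)\qquad\text{whenever }\operatorname{dist}(q,e)\le\theta.\tag{7}$$

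*Hence $e$ is a local maximum of $D_{eff}$, and it is strict if $D_N>0$. For rational data, a vertex with these properties can be computed in time polynomial in the input length, $1/p_0$ and $1/(1-\theta)$.*

**Proof.** Section 5.2.

For equiprobable responses and $\theta=\frac12$, the bound is $O(s^3\log s)$ moves. If $p(y)$ is the histogram of a recording with $n$ trials, then $s\le 1/p_0\le n$, and the bound is $O(n^3\log n)$.

### 3.3 Rare responses

PLS is the class of local search problems in which values and improving neighbors can be computed in polynomial time [9]. A polynomial algorithm for a PLS-hard problem would give one for every problem in the class.

**Theorem 3** *For $N=2$ and rational $p(x,y)$ written in binary, finding a local maximum of $D_{eff}$ on $\Delta$ is PLS-hard.*

**Proof.** Section 5.4.

So, unless all of PLS is solvable in polynomial time, no algorithm can replace $1/p_0$ by $\log(1/p_0)$ in the running time of Theorem 2.

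## 4 Applications

### 4.1 A synthetic example

Take $N=2$ and work in the limit of section 2.2. Give mass $p$ to the origin of $\mathbf R^{1+k}$. Spread mass $1-p$ evenly over the $4k$ points $(\pm1,\pm\sqrt{k/2}\,u_i)$, where $u_1,\dots,u_k$ are orthonormal. Thus $s=4k+1$.

Describe a vertex by signs $\sigma$. If both classes are nonempty, its between-class variance is $|E\sigma z|^2/(1-(E\sigma)^2)$. Let $m_0$ and $m_1$ be the absolute values of the averages of $\sigma$ and of $\sigma z_1$ over the $4k$ outer points. Then $m_1\le1-m_0$, and Bessel's inequality gives

$$|E\sigma z|^2\le(1-p)^2\Big(m_1^2+\tfrac12(1-m_0^2-m_1^2)\Big)\le(1-p)^2(1-m_0).$$

Since $|E\sigma|\le(1-p)m_0+p$, the denominator is at least $(1-p)(1-m_0)(1+p)$. Hence $I_2=(1-p)/(1+p)$, which is attained by separating the outer points according to the sign of $z_1$.

Let $q$ make the same separation and split the origin evenly. Then $R(q)=p^2/2$ and

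$$D_{eff}(q)=(1-p)^2=I_2-2R(q)(I_2-I_1).$$

The total variance is $(1-p)(1+k/2)$, so $D_2\ge kI_2/2$. This gives

$$D_I(q)\le\Big(1+\frac{16R(q)}{s-1}\Big)D_2.$$

Therefore the factor $1/4$ in (4) cannot be raised above $2$, and the factor $1/(4s)$ in (5) cannot be raised above $16/(s-1)$.

### 4.2 Annealing

The annealing scheme of [5] maximizes $H(Y_N|Y)+\beta D_{eff}$ and lets $\beta\to\infty$. Its maximizers become deterministic at an explicit exponential rate.

**Corollary 4** *Let $q$ be a global maximizer at some $\beta>0$, and let $\tau=\sum_yp(y)(1-\max_\nu q(\nu|y))$. Then*

$$\tau\le N\exp\Big(1-\tfrac14\beta p_0(I_N-I_{N-1})\Big).$$

**Proof.** Assume $\tau>0$. Fano's inequality gives $H(Y_N|Y)\le\tau(1+\log(N/\tau))$. Comparison with an optimal vertex gives $H(Y_N|Y)\ge\beta(I_N-D_{eff}(q))$. Now apply (4) and $R(q)\ge p_0\tau$. □

### 4.3 The Gaussian model for physiological data

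For vector-valued stimuli, [5] summarizes each response by a stimulus mean $x_y$ and a covariance $C_y$. The function maximized is

$$\tilde D_{eff}(q)=\text{const}-\tfrac12\sum_\nu p^q(\nu)\log\det C_\nu,$$

where $C_\nu$ is the stimulus covariance within class $\nu$. Let $\tilde D_I(q)$ be the amount by which this falls short of its value when every response has its own class. Define $\tilde I_N$ and $\tilde D_N$ as before.

**Theorem 5** *Assume that every $C_y$ is positive definite.*

1. *For every $q\in\Delta$, we have $\tilde D_{eff}(q)\le\tilde I_N-\frac1{256}R(q)\min\{1,\tilde I_N-\tilde I_{N-1}\}$.*
2. *Suppose $\tilde D_N>0$. Run step 4 of (6) for $\tilde D_I$ from any vertex, with $\epsilon=(1-\theta)p_0^2/(1024\,s\max\{1,\tilde D_1\})$. It stops after at most $\epsilon^{-1}\log(\tilde D_1/\tilde D_N)$ moves, at a vertex satisfying (7) for $\tilde D_I$.*

**Proof.** Section 5.3.

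### 4.4 Lloyd's method

A *Lloyd fixed point* is a partition into $N$ nonempty classes in which every point is at least as close to the centroid of its own class as to any other centroid.

**Corollary 6** *For $s$ distinct, unweighted rational points in any dimension, and any $2\le N<s$, a Lloyd fixed point can be found in polynomial time, using $O(s^3\log s)$ moves. For points with weights written in binary, finding one is PLS-hard, even for $N=2$.*

**Proof.** Sections 5.2 and 5.4.

For unweighted points, our search finds in polynomial time a vertex that is optimal within any fixed radius $\theta<1$. At radius one this becomes optimality under all transfers, which is PLS-hard [12].

## 5 Analytical results

### 5.1 Distance from the maximum

**Lemma 7** *Let $q\in\Delta$ satisfy $q(\nu|y)=q(\mu|y)=\frac12$ for some $y$ and some $\nu\ne\mu$. Let $q^\nu$ and $q^\mu$ be obtained by giving all of $y$ to $\nu$ and to $\mu$, respectively. Let $\bar q$ be obtained from $q$ by merging these two classes. Put*

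$$G:=D_I(q)-\tfrac12\big(D_I(q^\nu)+D_I(q^\mu)\big),\qquad J:=D_I(\bar q)-D_I(q).$$

*Then $G\ge\frac38p(y)^2J\ge0$.*

**Proof.** Write $Q_\nu,Q_\mu$ for the stimulus distributions of the two classes under $q$, and $a,b$ for their probabilities. Set $w=p(y)/2$. Then $w\le a$ and $wP_y\le aQ_\nu$ pointwise, and likewise for $\mu$. We use the convention $0/0=0$.

Apply (2) to $q^\nu$ and to $q^\mu$, in both cases with the class distributions of $q$. The two left sides are finite, and their average is $D_I(q)$. Hence

$$G=\tfrac12\sum_\pm\Big[K\big(aQ_\nu\pm wP_y,\,(a\pm w)Q_\nu\big)+K\big(bQ_\mu\pm wP_y,\,(b\pm w)Q_\mu\big)\Big],\tag{8}$$

where $K(u,v)=\sum_x(u_x\log(u_x/v_x)-u_x+v_x)$. By Taylor's formula,

$$u\log(u/v)-u+v\ge\frac{(u-v)^2}{2\max(u,v)}.\tag{9}$$

The two arguments of the first $K$ in (8) differ by $\pm w(P_y-Q_\nu)$. With the minus sign both are at most $aQ_\nu$, and with the plus sign both are at most $2aQ_\nu$. The same holds for $\mu$. Therefore

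$$G\ge\tfrac38w^2\sum_x\Big[\frac{(P_y-Q_\nu)^2}{aQ_\nu}+\frac{(P_y-Q_\mu)^2}{bQ_\mu}\Big]\ge\tfrac38w^2S,\qquad S:=\sum_x\frac{(Q_\nu-Q_\mu)^2}{aQ_\nu+bQ_\mu}.$$

The second step is the Cauchy–Schwarz inequality.

Let $\bar Q=(aQ_\nu+bQ_\mu)/(a+b)$. Identity (2) and the bound $KL(P\|Q)\le\sum_x(P-Q)^2/Q$ give

$$0\le J=a\,KL(Q_\nu\|\bar Q)+b\,KL(Q_\mu\|\bar Q)\le abS\le S/4.$$

Since $4w^2=p(y)^2$, the lemma follows. □

**Lemma 8** *If a vertex $e$ has an empty class, then transferring a suitable response to that class gives distortion at most $(1-1/s)D_I(e)$.*

**Proof.** Choose the response $y$ with the largest contribution to (1). Apply (2) to the new vertex, using $P_y$ for the new class and the old distributions for the other classes. The contribution of $y$ disappears and the others are unchanged. □

**Proof of Theorem 1.** Put $\Gamma(q)=D_{eff}(q)-I_{N-1}$ and $\Gamma^*=I_N-I_{N-1}$. In Lemma 7 the quantizer $\bar q$ uses at most $N-1$ classes, so $J\ge\Gamma(q)$. Thus the better of $q^\nu,q^\mu$ has $\Gamma$ at least $(1+\frac38p(y)^2)\Gamma(q)$.

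First consider a quantizer $h$ that splits each response of a set $A$ evenly between two classes and is otherwise deterministic. Let $t=\frac38\sum_{y\in A}p(y)^2$, so that $t\le\frac38$. If $\Gamma(h)\ge0$, resolving the responses of $A$ one at a time gives $\Gamma^*\ge(1+t)\Gamma(h)$. This inequality is trivial if $\Gamma(h)<0$. In both cases

$$\Gamma(h)\le\frac{\Gamma^*}{1+t}\le\Big(1-\frac3{11}\sum_{y\in A}p(y)^2\Big)\Gamma^*.\tag{10}$$

Now let $q$ be arbitrary. For each $y$, draw two classes independently from $q(\cdot|y)$, and give half of $y$ to each. This defines a random quantizer $h$ of the above form, with

$$Eh=q,\qquad E\sum_{y\in A}p(y)^2=R(q).$$

Since $\Gamma$ is convex, averaging (10) proves (4).

Lemma 8, applied to an optimal vertex with $N-1$ classes, gives

$$\Gamma^*=D_{N-1}-D_N\ge D_{N-1}/s\ge D_N/s.$$

Together with (4), this proves (5). □

### 5.2 Convergence of the vertex search

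Put $\kappa=p_0^2/(4s)$, so that $\epsilon=(1-\theta)\kappa/2$.

**Lemma 9** *Let $e'$ be obtained from a vertex $e$ by a transfer, and let $m=(e+e')/2$. There is a regrouping $e''$ of $e$ such that*

$$\min\{D_I(e),D_I(e'),D_I(e'')\}\le(1-\kappa)D_I(m).$$

**Proof.** Apply Lemma 7 to $m$, and write $D=D_I(m)$ and $t=\frac38p_0^2$. One of $e,e'$ has distortion at most $D-tJ$.

The quantizer $\bar m$ is the vertex obtained from $e$ by merging the two classes involved. By Lemma 8, some regrouping $e''$ has distortion at most

$$(1-1/s)(D+J)\le D+J-D/s.$$

Average these two bounds with weights $1/(1+t)$ and $t/(1+t)$. The terms in $J$ cancel, and the result is $D-\frac{t}{s(1+t)}D\le(1-\kappa)D$. □

**Lemma 10** *The vertex constructed in step 2 of (6) has distortion at most $32D_N/p_0^2$.*

**Proof.** Write $\delta(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Let $y_{N+1}$ be a response farthest from $\{y_1,\dots,y_N\}$, and let $r$ be its distance from that set.

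Each class has diameter at most $2r$. If $y$ lies in a class with distribution $Q$, then $\delta(P_y,Q)^2\le4r^2$, by convexity of $\delta^2$. Also $P_y\le Q/p_0$. Hence

$$KL(P_y\|Q)\le\sum_x\frac{(P_y-Q)^2}{Q}\le(1+p_0^{-1/2})^2\delta(P_y,Q)^2\le\frac{16r^2}{p_0}.$$

This settles the case $r=0$. If $r>0$, the responses $y_1,\dots,y_{N+1}$ are pairwise at distance at least $r$, and two of them share a class at an optimal vertex. The inequality $KL\ge\delta^2$ and the triangle inequality give $D_N\ge p_0r^2/2$. □

**Proof of Theorem 2.** By concavity, step 1 does not increase $D_I$, and neither does any later replacement of $e$. If $D_N=0$, Lemma 10 shows that step 3 already gives a global optimum. Otherwise each move multiplies $D_I$ by at most $1-\epsilon$, and Lemma 10 bounds the number of moves.

Let $e$ be the output and $D=D_I(e)$. Every move from $e$ leads to distortion at least $(1-\epsilon)D$. For any transfer $e'$ with midpoint $m$, Lemma 9 therefore gives

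$$D_I(m)\ge(1-\epsilon)(1+\kappa)D.$$

The point $m_\theta=(1-\theta)e+\theta e'$ equals $2(1-\theta)m+(2\theta-1)e'$. By concavity,

$$D_I(m_\theta)\ge(1-\epsilon)\big(1+2(1-\theta)\kappa\big)D=(1-\epsilon)(1+4\epsilon)D\ge(1+2\epsilon)D.$$

Denote by $m_\theta^{y\nu}$ this point for the transfer of $y$ to class $\nu$. If $t=\operatorname{dist}(q,e)\le\theta$, then

$$q=\Big(1-\frac t\theta\Big)e+\sum_y\sum_{\nu\ne e(y)}\frac{q(\nu|y)}{\theta}\,m_\theta^{y\nu}$$

is a convex combination. Concavity now gives (7).

It remains to discuss precision. For rational data, a nonzero distortion at a vertex is at least $p_0/2$ times the least nonzero squared Hellinger distance between responses. This is at least $2^{-\mathrm{poly}}$, so distortions can be evaluated to relative accuracy $\epsilon/10$ in polynomial time. At that accuracy we can either certify a move with factor at most $1-\epsilon/2$, or certify that no move has factor at most $1-\epsilon$. This at most doubles the bound on the number of moves. Approximate distances in step 2 change only the constant $32$.

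Step 1 needs separate care, because approximate comparisons could lose a little information. Suppose $q_0$ is not a vertex and $D_N>0$. Write $q_0=\gamma h_0+(1-\gamma)h_1$, where $h_0,h_1\in\Delta$ differ from $q_0$ in one response only, $h_0$ splits that response evenly, and $2^{-\mathrm{poly}}\le\gamma\le\frac12$. Round $h_1$ to a vertex as in step 1. Round all the other responses of $h_0$ in the same way, and apply Lemma 9 to the resulting midpoint. By concavity, the better of the two vertices has distortion at most $(1-\gamma\kappa)D_I(q_0)$, plus the rounding error. Polynomially many bits make this error smaller than $\gamma\kappa D_N$. □

**Proof of the first part of Corollary 6.** Identity (2) holds for squared distances, and Lemma 7 passes to the limit (3). Lemmas 8 and 9 follow as before. With Euclidean distance in step 2, the initial cost is at most $r^2$ and the optimal cost is at least $p_0r^2/2$. So Theorem 2 holds for the $k$-means cost, with $p_0=1/s$ and exact rational arithmetic.

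The optimal cost is positive, so the output is a strict local minimum. By (2), moving a small part of a point to an empty class, or to a class whose centroid is at least as close, would not increase the cost. Neither is therefore possible, and the output is a Lloyd fixed point. □

### 5.3 The Gaussian cost function

Set

$$Z_y=\begin{pmatrix}1&x_y^T\\x_y&C_y+x_yx_y^T\end{pmatrix},\qquad B(U\|V)=\tfrac12\big(\operatorname{tr}(V^{-1}U-I)-\log\det V^{-1}U\big).$$

Let $Z_\nu$ be the weighted mean of the $Z_y$ in class $\nu$. By the Schur complement formula, $\det Z_\nu=\det C_\nu$. Thus $\tilde D_I$ is given by the sum in (1), with $Z_y$ in place of $P_y$ and the Bregman divergence $B$ in place of $KL$. Identity (2), concavity and Lemma 8 remain valid.

**Lemma 11** *For $\tilde D_I$, the quantities of Lemma 7 satisfy $G\ge\frac1{64}p(y)^2\min\{J,\frac14\}$.*

**Proof.** Let $S_\nu=\sum_i(\lambda_i-1)^2$, where the $\lambda_i$ are the eigenvalues of $Z_\nu^{-1}Z_y$. Define $S_\mu$ in the same way.

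The matrix $Z_\nu^+=(aZ_\nu+wZ_y)/(a+w)$ satisfies $Z_\nu^+\preceq2Z_\nu$. By (9), $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$ for $0<\lambda\le2$. Hence

$$(a+w)B(Z_\nu^+\|Z_\nu)\ge\frac{w^2S_\nu}{8(a+w)}\ge\frac{w^2S_\nu}8.$$

Keeping only the terms with the plus sign in the analogue of (8), we get $G\ge\frac1{64}p(y)^2(S_\nu+S_\mu)$. This suffices if $S_\nu+S_\mu\ge\frac14$.

Otherwise all the eigenvalues are at least $\frac12$, and

$$B(Z_\nu\|Z_y)=\tfrac12\sum_i(\lambda_i^{-1}-1+\log\lambda_i)\le\tfrac12\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le S_\nu.$$

The mean minimizes a weighted sum of Bregman divergences, so

$$J\le aB(Z_\nu\|Z_y)+bB(Z_\mu\|Z_y)\le S_\nu+S_\mu.\qquad\square$$

**Proof of Theorem 5.** Use the notation of the proof of Theorem 1. If $\Gamma(h)\ge\Gamma^*/2$, then $J\ge\Gamma^*/2$ each time a response of $A$ is resolved. Lemma 11 gives

$$\Gamma^*-\Gamma(h)\ge\tfrac1{256}\min\{1,\Gamma^*\}\sum_{y\in A}p(y)^2.$$

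This also holds if $\Gamma(h)<\Gamma^*/2$. Averaging over $h$ proves part 1.

By (2), $0\le\tilde D_I\le\tilde D_1$, and so $J\le\tilde D_1$. Put $\Lambda=\max\{1,\tilde D_1\}$. Lemma 11 implies $G\ge p(y)^2J/(256\Lambda)$. Hence Lemma 9 holds with $\kappa=p_0^2/(512s\Lambda)$, and the proof of (7) is unchanged. The initial distortion is at most $\tilde D_1$, which bounds the number of moves. □

### 5.4 Hardness for rare responses

We start from the theorem of Schäffer and Yannakakis [18]: given a graph with nonnegative integer edge weights in binary, it is PLS-complete to find a cut that cannot be increased by moving one node. We reduce this problem first to a Boolean problem in which no flip has a negligible effect, then to a convex quadratic problem, and finally to quantization.

Consider a function $g=\sum_cw_c\,c$ on $\{0,1\}^n$. Each $c$ is a conjunction of at most seven literals in distinct variables, and each $w_c$ is a positive integer. Let $W_i$ be the total weight of the conjunctions containing variable $i$. Let $\partial_ig(\sigma)$ be the value of $g$ with $\sigma_i=1$ minus its value with $\sigma_i=0$.

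We call $g$ *$K$-decisive* if $|\partial_ig(\sigma)|\ge W_i/K>0$ for all $i$ and $\sigma$.

**Lemma 12** *Given an integer $K$ in unary and a $K$-decisive function $g$, it is PLS-hard to find an assignment at which no single flip increases $g$.*

The use of spare copies of a circuit follows [18]. The hierarchy of levels is in the spirit of the self-reduction of PLS in [8]. A related hardness result for approximate equilibria is proved in [19].

**Proof.** Let $v(z)\in[0,2^B)$ be the weight of the cut $z$, and let $S(z)$ be a best neighbor of $z$. We must find $z$ with $v(S(z))\le v(z)$.

Put $v_j=\lfloor v/2^j\rfloor$. For $0\le j<B$, let $U_j(z,z')$ be the number $1+v_j(z)-2v_{j+1}(z')$, truncated to the interval $[0,3]$.

*The variables.* For each level $j$, build a circuit of polynomial size whose sources are the literals of $(z,z')$ and whose gates are binary ANDs and ORs, listed in topological order. Three designated gates compute the indicators of $U_j\ge1$, $U_j\ge2$ and $U_j\ge3$. At level $0$, further designated gates compute $S(z)$.

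A *tape* $T$ consists of input bits $z(T),z'(T)$ and one bit, called a cell, for each gate. We use three counts:

- $n(T)$ is the number of cells equal to $1$.
- $f(T)$ is the number of cells equal to $1$ whose gate, applied to the present contents of its operands, gives $0$.
- $\operatorname{out}(T)$ is the sum of the three designated cells for $U_j$.

A tape is *correct* if every cell agrees with its gate.

Level $j$ has four tapes, indexed by two switch bits. The tape selected by the switches is $T_j$. The tapes reached by flipping the first or the second switch are $T_j^+$ and $T_j^-$.

Put $Z_j=z(T_j)$. Let $Z_B$ be a fixed cut, and let $Z_{-1}$ be the contents of the cells for $S$ on $T_0$. Write $\operatorname{Ham}$ for Hamming distance, and let $H_j^\pm$ be the Hamming distance from the input of $T_j^\pm$ to $(Z_{j\pm1},Z_{j+1})$.

*The function.* Define

$$\begin{aligned}
g_{j3}&=-\sum_{T\text{ of level }j}n(T)f(T),\\
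g_{j2}&=\operatorname{out}(T_j)-4\operatorname{Ham}(z'(T_j),Z_{j+1}),\\
g_{j1}&=n(T_j),\\
g_{j0}&=\sum_\pm\Big[n(T_j^\pm)-\big(1+2n(T_j^\pm)\big)H_j^\pm\Big].
\end{aligned}$$

Let $L$ be a polynomially large integer bounding all the $|g_{ji}|$. Put $C=20L$ and

$$g=\sum_{j=0}^{B-1}\sum_{i=0}^3C^{j+i}g_{ji}.$$

Two observations will be used repeatedly. Clearing the last nonzero cell of a tape does not increase $f$. If $f(T)=0$ and $T$ is incorrect, then some cell is $0$ although its gate gives $1$, and setting it keeps $f(T)=0$, because the gates are monotone.

Consider an assignment with no improving flip. It has the following four properties.

1. *Every tape has $f=0$.* Otherwise, clear the last nonzero cell of an offending tape of level $j$. This gains at least $C^{j+3}$ through $g_{j3}$. Cells of level $j$ occur only in the functions $g_{ji}$, so the other losses total at most $6LC^{j+2}$.

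2. *Every $T_j$ is correct.* Otherwise, set a cell as in the second observation. Then $g_{j3}$ is unchanged and $g_{j2}$ does not decrease. The gain $C^{j+1}$ through $g_{j1}$ exceeds the possible loss $2LC^j$ through $g_{j0}$.

3. *Every $T_j^\pm$ is correct and has $H_j^\pm=0$.* With the switches fixed, the bits of this tape affect only $g_{j3}$ and $g_{j0}$. If $H_j^\pm>0$, clear the last nonzero cell or, if there is none, repair an input bit. If $H_j^\pm=0$ and the tape is incorrect, set a cell as above. Each of these flips keeps $g_{j3}=0$ and increases $g_{j0}$.

4. *No flip of a switch of level $j$ increases $g_{j2}$.* Such a flip would gain at least $C^{j+2}$. The only other functions affected are $g_{j1}$, $g_{j0}$, $g_{j-1,2}$, $g_{j-1,0}$ and $g_{j+1,0}$. Their losses total at most $10LC^{j+1}$.

By property 3, flipping a switch makes $g_{j2}$ equal to $U_j(Z_{j\pm1},Z_{j+1})\ge0$. Properties 2 and 4 therefore imply $z'(T_j)=Z_{j+1}$ and

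$$U_j(Z_j,Z_{j+1})\ge U_j(Z_{j\pm1},Z_{j+1}).\tag{11}$$

Put $u_j=v_j(Z_j)-2v_{j+1}(Z_{j+1})$. Since $v_j(z)-2v_{j+1}(z)\in\{0,1\}$ for every $z$, the plus sign in (11) gives $u_j\ge0$. Also $u_{B-1}\le1$.

Suppose $u_j\le1$. Then the left side of (11) is $1$ or $2$, so the minus sign gives $v_j(Z_{j-1})\le v_j(Z_j)$. For $j\ge1$ this implies

$$u_{j-1}\le v_{j-1}(Z_{j-1})-2v_j(Z_{j-1})\le1.$$

Descending to $j=0$, we obtain $v(Z_{-1})\le v(Z_0)$. By property 2, $Z_{-1}=S(Z_0)$. So $Z_0$ is the required cut.

*Decisiveness.* Expand each $g_{ji}$ over switch values, cells and bit positions. It becomes a sum of polynomially many bounded, integer-valued functions. Each depends on at most seven bits, taken from levels $j-1$, $j$ and $j+1$. The largest case is $g_{j0}$, with four switches, one cell and two compared bits. After adding a constant, each such function is a nonnegative integer combination of conjunctions.

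For a variable $i$ of level $j$, put $\lambda_i=C^{\max(j-1,0)}$. All weights involving $i$ are multiples of $\lambda_i$, and their sum is at most a polynomial times $C^5\lambda_i$.

Replace $g$ by $2g+\sum_i\lambda_i\sigma_i$. Improving flips remain improving, and every $\partial_ig$ becomes an odd multiple of $\lambda_i$. The new function is $K$-decisive with $K$ polynomially bounded. □

For a differentiable function $F$, call $\xi\in\{0,1\}^n$ *stable* if $\partial F/\partial\xi_i\ge0$ whenever $\xi_i=1$, and $\partial F/\partial\xi_i\le0$ whenever $\xi_i=0$.

**Lemma 13** *Given integer vectors $v_i$ and integers $b_i$, it is PLS-hard to find a stable point of*

$$F(\xi)=\tfrac12\Big|\sum_i\xi_iv_i\Big|^2+\sum_ib_i\xi_i.\tag{12}$$

**Proof.** Let $g(\sigma)$ be $K$-decisive, and put $M=100K$. Introduce a second vector of bits $\zeta$, which will record the preferred value of each $\sigma_i$.

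For each conjunction $c=\ell_1\wedge\dots\wedge\ell_k$, list the literals in the order of their variables and regard them as affine functions. Define

$$\begin{aligned}
\alpha_c&=M^2\Big(\sum_j\ell_j(\sigma)-k+1\Big)+\sum_j2^{k-j+1}\big(\ell_j(\zeta)-\ell_j(\sigma)\big)-1,\\
\alpha_{cj}&=4\Big(\sum_{j'\ne j}\ell_{j'}(\sigma)-k+1\Big)+2\ell_j(\zeta)+1\qquad(1\le j\le k).
\end{aligned}$$

Give $\alpha_c$ the weight $w_c$, and give $\alpha_{cj}$ the weight $Mw_c$. Enumerate all these forms as $\alpha_r$, with weights $\omega_r$. At Boolean points they take odd values, of absolute value at most $7M^2$.

Let $m=28M^4$. For each $r$, introduce bits $\tau_{r1},\dots,\tau_{rm}$ with sum $T_r$. Set

$$F=\sum_r\omega_r\Big[\tfrac12(2\alpha_r+T_r)^2-\sum_{l=1}^ml\,\tau_{rl}\Big].$$

The binary expansion of $\omega_r$ expresses it as a sum of $O(1+\log\omega_r)$ integer squares. So, up to a constant, $F$ has the form (12) and polynomial size.

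Consider a stable point. We have

$$\frac{\partial F}{\partial\tau_{rl}}=\omega_r(2\alpha_r+T_r-l).$$

If $\alpha_r\ge1$, this is positive for all $l\le T_r+1$, which forces $T_r=m$. If $\alpha_r\le-1$, it is negative for all $l\ge T_r$, which forces $T_r=0$.

Let $t$ be one of $\sigma_i,\zeta_i$. Since $\sum_r\omega_r|\partial\alpha_r/\partial t|\le2M^2W_i$, the choice of $m$ gives

$$\Big|\frac1{2m}\frac{\partial F}{\partial t}-\sum_{r:\,\alpha_r>0}\omega_r\frac{\partial\alpha_r}{\partial t}\Big|\le W_i.\tag{13}$$

First take $t=\zeta_i$. The form $\alpha_{cj}$ is positive exactly when all literals of $c$ other than $\ell_j$ are true at $\sigma$. These forms therefore contribute $2M\partial_ig(\sigma)$ to the sum in (13), which is at least $200W_i$ in absolute value. The forms $\alpha_c$ contribute at most $128W_i$ in absolute value. By stability, $\zeta_i=1$ if and only if $\partial_ig(\sigma)>0$.

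It remains to show that $\sigma=\zeta$. Suppose not, and let $i$ be the first index at which they differ. We claim that, for each $c$ containing variable $i$ in a literal $\ell_j$, the form $\alpha_c$ is positive exactly when the other literals of $c$ are true at $\sigma$.

If no literal of $c$ is false, or at least two are false, the term in $M^2$ determines the sign and the claim holds. If exactly one is false, that term vanishes. By the choice of $i$, the sign is then that of $\ell_j(\zeta)-\ell_j(\sigma)$. It is positive exactly when the false literal is $\ell_j$. This proves the claim.

Now take $t=\sigma_i$. By the claim, the sum in (13) differs from $M^2\partial_ig(\sigma)$ by at most $(128+24M)W_i$. Since $M^2|\partial_ig(\sigma)|\ge100MW_i$, the derivative $\partial F/\partial\sigma_i$ has the sign of $\partial_ig(\sigma)$. Stability gives $\sigma_i=\zeta_i$, a contradiction.

Thus no flip of $\sigma$ increases $g$, and Lemma 12 applies. □

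The next lemma is a form of the classical nearest-centroid condition; compare [2, 11, 20].

**Lemma 14** *Let $N=2$, and let the $P_y$ be strictly positive and not all equal. Then every local maximum of $D_{eff}$ is a vertex with two nonempty classes. At that vertex, each $P_y$ has smaller divergence from the distribution of its own class than from that of the other class.*

**Proof.** If a class is empty, then $D_{eff}=0$. Moving into it a small part of a response with $P_y\ne p(x)$ makes $D_{eff}$ positive. So both classes of a local maximum $q$ are nonempty. Let $Q_1,Q_2$ be their distributions.

Suppose that $q(\nu|y)>0$ and $KL(P_y\|Q_\mu)\le KL(P_y\|Q_\nu)$, where $\mu\ne\nu$. Move a small part of $y$ from $\nu$ to $\mu$. The left side of (2) does not increase, and $D_I$ does not decrease. Hence the class distributions do not change, which means that $P_y=Q_1=Q_2$.

But if $Q_1=Q_2$, the supposition holds for every response, and all the $P_y$ are equal. This contradiction proves the strict inequalities, and they force $q$ to be a vertex. □

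**Proof of Theorem 3.** Take an instance of (12) with $n$ variables and $v_i\in\mathbf Z^k$. We construct weighted points in $\mathbf R\times\mathbf R^k$. Two heavy points will hold the centroids nearly fixed, and chains of intermediate points will force the two heavy points into different classes.

Put

$$u=(1,0),\qquad z_{i0}=(\tfrac12,\,nv_i),\qquad z_{ij}=u+(\tfrac34)^j(z_{i0}-u)\quad(1\le j\le j^*),$$

where $j^*$ is the least index for which all $|z_{ij^*}-u|\le\frac14$. Let $\rho$ be an integer exceeding the norms of all these points by at least one. Set

$$\Omega=256n\rho^2,\qquad h=\sum_i\sum_{j\ge1}\Omega^j(z_{ij}-u),\qquad \beta_i=n^2b_i-\langle z_{i0}-u,h\rangle.$$

For a large integer $W$, the responses are:

- the origin, with weight $W^3$;
- the point $u$, with weight $W$;
- the points $z_{ij}$ for $j\ge1$, with weight $\Omega^j$, forming layer $j$;
- the points $z_i=z_{i0}+(\beta_i/W)u$, with weight $1$, forming layer $0$.

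Normalize the weights to obtain $p(y)$, and use the distributions of section 2.2 with $\eta=W^{-2}$. The constants in the $O(\cdot)$ terms below do not depend on $W$ or on the partition, and are at most $2^{\mathrm{poly}}$ in the input length. A value of $W$ with polynomially many bits is therefore large enough.

By Lemma 14, a local maximum is a partition into two nonempty classes. Let $A$ be the class containing the origin. Its centroid is $O(W^{-2})$. Let $A'$ be the other class, with centroid $c$, and write

$$\phi(z,c)=\langle z,c\rangle-\tfrac12|c|^2=\tfrac12\big(|z|^2-|z-c|^2\big).$$

Lemma 14 and (3) give

$$\phi(z,c)\ge-O(W^{-2})\ \text{ for }z\in A',\qquad \phi(z,c)\le O(W^{-2})\ \text{ for }z\in A.\tag{14}$$

We first show that $u\in A'$. Suppose not, and let $j$ be the largest index of a layer meeting $A'$. Let $\bar c$ be the average of the $z_{ij}$ over the members of that layer in $A'$, using the unperturbed points if $j=0$. The earlier layers have total weight at most $2n\Omega^{j-1}$, so

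$$|c-\bar c|\le4n\rho/\Omega+O(W^{-1}).$$

We exhibit a point $z\in A$ with $\phi(z,\bar c)\ge\frac1{16}$.

- If $j<j^*$, one of the averaged points satisfies $\langle z_{ij},\bar c\rangle\ge|\bar c|^2$. Take $z=z_{i,j+1}=\frac34z_{ij}+\frac14u$. Since $\langle u,\bar c\rangle\ge\frac12$, we get $\phi(z,\bar c)\ge|\bar c|^2/4\ge\frac1{16}$.
- If $j=j^*$, take $z=u$. Then $\phi(u,\bar c)=\frac12(1-|u-\bar c|^2)\ge\frac{15}{32}$.

The function $\phi(z,\cdot)$ is $2\rho$-Lipschitz on the ball of radius $\rho$. Hence $\phi(z,c)\ge\frac1{32}-O(W^{-1})$, which contradicts (14).

So $u\in A'$, and $c=u+O(W^{-1})$. Every $z_{ij}$ with $j\ge1$ has $\phi(z_{ij},u)\ge\frac18$, and thus lies in $A'$ by (14).

Let $\xi_i=1$ if $z_i\in A'$, and $\xi_i=0$ otherwise. Then

$$c=u+\frac1W\Big(h+\sum_l\xi_l(z_{l0}-u)\Big)+O(W^{-2}).$$

Substitute this into

$$\phi(z_i,c)=\frac{\beta_i}{W}+\langle z_i-u,c-u\rangle-\tfrac12|c-u|^2.$$

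The terms containing $h$ cancel, and we obtain

$$W\phi(z_i,c)=n^2\frac{\partial F}{\partial\xi_i}(\xi)+\frac14\sum_l\xi_l+O(W^{-1}).$$

The derivative is an integer, and $0\le\frac14\sum_l\xi_l\le n^2/4$. By (14), $\xi$ is stable. Lemma 13 completes the proof. □

A Lloyd fixed point of the same weighted points also satisfies (14). This proves the second part of Corollary 6.

## 6 Discussion and Conclusions

The vertex theorem of [5] says that a stochastic codebook is never better than the best deterministic one. We have added three facts.

- Randomization loses at least $\frac14R(q)$ times the information contributed by the last class, and this is sharp up to the constant.
- A vertex search with regroupings finds an exact local maximum in a number of moves polynomial in $1/p_0$. When the response probabilities are empirical frequencies, this is polynomial in the length of the recording.
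- With exponentially rare responses, finding any local maximum is PLS-hard, even for two classes.

The search does not promise a global maximum. It never ends below its starting point, however, so it can follow annealing or an approximation algorithm and keep the guarantee already obtained. For the Gaussian cost function, our bound on the number of moves also involves $\tilde D_1$ and $\log(1/\tilde D_N)$. We do not know the best exponent of $1/p_0$ in Theorem 2, or whether transfers alone suffice for a polynomial bound.

## References

[1] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *J. Mach. Learn. Res.*, 6:1705–1749, 2005.

[2] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas. Minimum impurity partitions. *Ann. Statist.*, 20:1637–1646, 1992.

[3] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075.

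[4] I. S. Dhillon, S. Mallela, and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *J. Mach. Learn. Res.*, 3:1265–1287, 2003.

[5] T. Gedeon, A. E. Parker, and A. G. Dimitrov. Information distortion and neural coding. Montana State University, October 2001.

[6] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[7] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41:185–202, 2005.

[8] P. Harsha, D. Mitropolsky, and A. Rosen. Downward self-reducibility in TFNP. In *Proc. ITCS*, 2023.

[9] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *J. Comput. System Sci.*, 37:79–100, 1988.

[10] B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inform. Theory*, 60:4544–4552, 2014.

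[11] M. Li, M. R. Metel, and A. Takeda. Modified K-means algorithm with local optimality guarantees. In *Proc. ICML*, 2025.

[12] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. In *Proc. ISAAC*, 2024.

[13] B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. In *Proc. STACS*, 2024.

[14] B. Manthey and H. Röglin. Worst-case and smoothed analysis of k-means clustering with Bregman divergences. *J. Comput. Geom.*, 4:94–132, 2013.

[15] B. Mumey and T. Gedeon. Optimal mutual information quantization is NP-complete. Neural Information Coding workshop, 2003.

[16] J. B. Orlin, A. P. Punnen, and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM J. Comput.*, 33:1201–1214, 2004.

[17] T. Roughgarden and J. R. Wang. The complexity of the k-means method. In *Proc. ESA*, 2016.

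[18] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20:56–87, 1991.

[19] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. In *Proc. STOC*, 2008.

[20] M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *Proc. AISTATS*, 2010.

[21] N. Ueda, R. Nakano, Z. Ghahramani, and G. E. Hinton. SMEM algorithm for mixture models. *Neural Comput.*, 12:2109–2128, 2000.

[22] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45:596–616, 2011.
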